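# Reflection and rearrangement inequalities for solvable polymers and the KPZ equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu and Ganguly for exponential weights, and Tripathi for geometric weights, showed that the last passage time $G(n,n)$ stochastically dominates $G(n-1,n+1)$. Both proofs use Lyons' theorem on determinantal processes. We show that this inequality is the simplest case of a reflection principle which needs no determinantal structure.

Consider the log-gamma polymer, or last passage percolation with exponential or geometric weights, in dimension $1+1$. Suppose the initial data on one side of a mirror is at least its mirror image. We prove that the solution at any point on that side stochastically dominates the solution at the reflected point. The same holds for the KPZ equation when the exponential of the initial data is bounded and continuous, and for the KPZ fixed point with continuous initial data.

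For the log-gamma polymer and the stochastic heat equation, we also prove a Riesz rearrangement inequality for increasing convex functions of the solution, with compactly supported data (continuous in the second case). In the three lattice models, the averaged endpoint distribution of the point-to-line problem is unimodal, even given the free energy. All these results come from a ferromagnetic Ising model hidden in the free energy profile.

# Chapter 1. Polymers and stochastic domination

This chapter introduces the models, describes earlier work and our results, and records the one correlation inequality we need.

## 1.1 Definitions and examples

For real random variables or vectors, we write $X\prec Y$ if $\mathbf E\,\psi(X)\le \mathbf E\,\psi(Y)$ for every bounded increasing $\psi$. The words increasing and decreasing are used in the weak sense.

Let $\mathbb L=\{(k,x)\in\mathbb Z^2: k\ge0,\ k+x\text{ even}\}$, with an arrow from $(k,x)$ to each of $(k+1,x\pm1)$. Fix $\theta>0$. The weights $\omega_c$, $c\in\mathbb L$, are i.i.d. with density proportional to
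$$\exp\big(-\theta\omega-V(-\omega)\big)$$
on a space $\mathbb X$. We consider three choices, each with its own operation $\oplus$.

| Model | $\mathbb X$ and its measure | $V(z)$ | $s\oplus t$ |
|---|---|---|---|
| log-gamma polymer [16] | $\mathbb R$, Lebesgue | $e^z$ | $\log(e^s+e^t)$ |
| exponential last passage | $\mathbb R$, Lebesgue | $0$ for $z\le0$, $\infty$ for $z>0$ | $\max(s,t)$ |
| geometric last passage | $\mathbb Z$, counting | $0$ for $z\le0$, $\infty$ for $z>0$ | $\max(s,t)$ |

We call these the *solvable models*. In each of them $V$ is convex and increasing. With $s\ominus t=s+t-(s\oplus t)$, we have
$$V(s-u)+V(t-u)=V((s\oplus t)-u),\qquad V(u-s)+V(u-t)=V(u-(s\ominus t)). \tag{1.1}$$

**Definition 1.** The *solution* with initial data $h:2\mathbb Z\to[-\infty,\infty)$ is given by $H_h(0,y)=h(y)+\omega_{(0,y)}$ and
$$H_h(k,x)=\omega_{(k,x)}+\big(H_h(k-1,x-1)\oplus H_h(k-1,x+1)\big).$$
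In the log-gamma model we also write $U_f=e^{H_h}$, where $f=e^h$. This partition function is linear in $f$.

**Example 2.** Take $h(0)=0$ and $h=-\infty$ elsewhere, and call the solution $W$. It is finite exactly on the cone $\{|x|\le k\}$. The usual point-to-point passage time, or free energy, of an $m\times n$ rectangle is $G(m,n)=W(m+n-2,\,n-m)$.

For $a\in\mathbb Z$, let $\sigma x=2a-x$ be the reflection in the *mirror* $a$. It preserves $\mathbb L$. Reversing paths and reflecting the weights give, respectively,
$$H_h(n,x)\overset d=\bigoplus_y\big(h(x+y)+W(n,y)\big),\qquad H_h(n,\sigma x)\overset d=H_{h\circ\sigma}(n,x). \tag{1.2}$$

## 1.2 Earlier work and results

Basu and Ganguly [6, Theorem 1.5] proved $G(m-1,n+1)\prec G(m,n)$ for $m\le n$ and exponential weights. Their argument, which they credit to Krishnapur, applies Lyons' theorem [11] to Wishart eigenvalues. Tripathi [19] treated geometric weights with $m=n$. He combined Lyons' theorem with a comparison between a measure and its tilt by an increasing function. Both proofs need a determinantal formula, and both concern a point source.

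There are several related results.

- Baslingker [5] compares largest eigenvalues of $\beta$-ensembles for different $\beta$.
- Andjel and Gray [3] prove monotonicity of connection probabilities in planar oriented percolation.
- For the KPZ equation from a point source, spatial monotonicity follows from the stationarity of the profile after adding a parabola [2].
- Ganguly, Hegde and Zhang [9] use geometric RSK to prove correlation inequalities of BK type for the log-gamma polymer.

We prove the following.

- Theorem 6 is a reflection principle for arbitrary initial data in the three solvable models. It is a stochastic version of Alexandrov's reflection principle for parabolic equations.
- Theorem 10 is a rearrangement inequality for the log-gamma polymer with finitely supported data.
- Section 5.1 gives the antidiagonal inequality for the log-gamma polymer, a coupling valid on a whole space-time region, and unimodality of the endpoint.
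- Theorems 16 and 17 pass to the KPZ equation and the KPZ fixed point, under the assumptions stated there.

The method has three classical sources. The array of Chapter 2 is the output of the RSK correspondence, in the form of O'Connell, Seppäläinen and Zygouras [15] and Nguyen and Zygouras [14]. Encoding a reflection or an exchange of values by Ising spins is an idea from statistical mechanics; see Messager and Miracle-Solé [13], Wolff [20] and Sheffield [17]. Obtaining a rearrangement from repeated reflections is the polarization method of Baernstein and Taylor [4]. What is new here is the Ising representation of the free energy profile (Proposition 8) and the inequalities drawn from it.

## 1.3 Ferromagnets

**Definition 3.** A random vector $\varepsilon\in\{\pm1\}^P$, with $P$ finite, is a *ferromagnet* if its probabilities are proportional to
$$\exp\Big(-\sum_{c,c'}J_{cc'}\mathbf 1\{\varepsilon_c\ne\varepsilon_{c'}\}-\sum_c b_c\mathbf 1\{\varepsilon_c=-1\}\Big),$$
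where $J_{cc'},b_c\in[0,\infty]$ and $\infty\cdot0=0$.

**Lemma 4.** *Increasing functions of a ferromagnet $\varepsilon$ are positively correlated, and $-\varepsilon\prec\varepsilon$.*

*Proof.* Suppose first that the parameters are finite. The FKG inequality [8] says that increasing functions are positively correlated in a ferromagnetic Ising model with any external field. It applies to both $\varepsilon$ and $-\varepsilon$. The law of $\varepsilon$ is that of $-\varepsilon$ tilted by the increasing function $\exp(\sum_c b_c\varepsilon_c)$, so $-\varepsilon\prec\varepsilon$. Infinite parameters follow by a limit, since the all-plus configuration always has weight one. ∎

Both conclusions pass to subvectors of $\varepsilon$.

# Chapter 2. A Gibbs array

In this chapter we realize the profile $W(n,\cdot)$ as the top row of a random surface with convex interactions. The result is known [14, 15]. We include a proof which treats the three models at once.

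Let $o=(0,0)$. A *diagram* is a finite subset $D$ of the cone $\{(k,x)\in\mathbb L:|x|\le k\}$ which contains all predecessors, within the cone, of each of its sites. *Column* $x$ consists of the sites of $D$ with second coordinate $x$. For a nonempty column, let $\kappa_D(x)$ be one minus the number of successors in $D$ of its top site.

**Proposition 5.** *For every nonempty diagram $D$ there is a measure preserving bijection $\omega\mapsto u$ of $\mathbb X^D$ with the following properties.*

1. *$u_c=W(c)$ whenever $c$ is the top site of a column.*
2. *$\sum_{c\in D}V(-\omega_c)=V(-u_o)+\sum_{c\to c'}V(u_c-u_{c'})$, where the last sum is over arrows in $D$.*
3. *$\sum_{c\in D}\omega_c=\sum_x\kappa_D(x)S_x$, where $S_x$ is the sum of $u$ over column $x$.*

*Proof.* For $D=\{o\}$ take $u_o=\omega_o$. Now add a site $c_0=(k,x)$ to $D$ so as to obtain a diagram. The predecessors of $c_0$ are the top sites of the neighbouring columns. Column $x$ of $D$ consists of the sites $c_r=(k-2r,x)$ for $1\le r\le R=(k-|x|)/2$.

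For $0\le r\le R$, let $\alpha_r$ be the $\oplus$-sum of $u$ over the predecessors of $c_r$, with $\alpha_r=0$ if $c_r=o$. For $1\le r\le R$, let $\beta_r$ be the $\ominus$ of the values at the two successors of $c_r$. Put
$$u'_{c_0}=\omega_{c_0}+\alpha_0,\qquad u'_{c_r}=\alpha_r+\beta_r-u_{c_r}\quad(1\le r\le R),$$
and leave the other columns unchanged. The numbers $\alpha_r,\beta_r$ depend only on those other columns, so this is a measure preserving bijection. Property 1 follows from the recursion for $W$.

By (1.1), the terms in property 2 involving $c_r$ add up to $V(\alpha_r-u_{c_r})+V(u_{c_r}-\beta_r)$. Our map interchanges these two summands. The new arrows contribute $V(\alpha_0-u'_{c_0})=V(-\omega_{c_0})$. This proves property 2.

The successors of $c_r$ are the predecessors of $c_{r-1}$, so $\alpha_{r-1}+\beta_r$ is the ordinary sum of their values. The number $\alpha_R$ is the one remaining value in the neighbouring columns, or is zero when $x=0$. Therefore
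$$\omega_{c_0}=S'_x+S_x-S_{x-1}-S_{x+1},$$
where empty columns have sum zero. The old coefficient of $S_x$ was $-1$ if $R\ge1$, and the new coefficient of $S'_x$ is $1$. The coefficient of each nonempty neighbouring column drops by one. This proves property 3. ∎

We apply this to the triangle $D_n=\{(k,x)\in\mathbb L:|x|\le k\le n\}$, for which $\kappa_{D_n}(x)=(-1)^{n-x}$. The array $u$ then has density proportional to
$$\exp\Big(-\theta\sum_{(k,x)\in D_n}(-1)^{n-x}u_{(k,x)}-V(-u_o)-\sum_{c\to c'}V(u_c-u_{c'})\Big), \tag{2.1}$$
and $u_{(n,y)}=W(n,y)$ for $|y|\le n$.

# Chapter 3. Stochastic domination under reflection

We now state the main comparison. Its proof rests on a description of the profile $W(n,\cdot)$ when we know the two values at each pair of mirror points, but not which is which.

**Theorem 6.** *Consider any of the three solvable models. Let $a\in\mathbb Z$, and suppose that $h(y)\ge h(\sigma y)$ for all even $y<a$. Then*
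$$H_h(n,\sigma x)\prec H_h(n,x)\qquad\text{for all }(n,x)\in\mathbb L\text{ with }x\le a .$$

The smallest nontrivial case already shows the mechanism.

**Example 7.** Take the point source, $n=2$ and $a=1$. Given $W(1,-1)=s$ and $W(1,1)=t$, the variables $W(2,2)$ and $W(2,0)$ are independent. By (1.1), their densities are proportional to
$$e^{-\theta u-V(t-u)}\qquad\text{and}\qquad e^{-\theta u-V(t-u)}\,e^{-V(s-u)}.$$
The extra factor is increasing in $u$. So, given the two values, the larger one is more likely to sit at $0$.

Fix $n\ge0$ and $a\ge0$, and let $\Lambda=\{y<a:(n,y)\in D_n\}$. For $y\in\Lambda$, let $W_y^+$ and $W_y^-$ be the larger and the smaller of $W(n,y)$ and $W(n,\sigma y)$. Define $\varepsilon_y\in\{\pm1\}$ by $W(n,y)=W_y^{\varepsilon_y}$, breaking ties by independent fair coins. If $\sigma y>n$, then $W_y^-=-\infty$ and $\varepsilon_y=1$.

**Proposition 8.** *There is a $\sigma$-field $\mathcal G$ such that:*

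1. *all the $W_y^\pm$ are $\mathcal G$-measurable, and so is $W(n,a)$ when $(n,a)\in\mathbb L$;*
2. *given $\mathcal G$, the vector $(\varepsilon_y)_{y\in\Lambda}$ is a subvector of a ferromagnet.*

*Proof.* Write $\sigma(k,x)=(k,\sigma x)$. Inside $D_n$, define
$$M=\{x=a\},\qquad P=\{x<a,\ k+x\ge2a\},\qquad E=\{x<a,\ k+x<2a\}.$$
Then $\sigma P$ is exactly the part of $D_n$ with $x>a$. Thus $D_n$ is the disjoint union of $M$, $P$, $\sigma P$ and $E$, and the origin lies in $M\cup E$.

For $c\in P$, let $u_c^+\ge u_c^-$ be the two numbers $u_c,u_{\sigma c}$ in order. Define $\varepsilon_c$ by $u_c=u_c^{\varepsilon_c}$, again breaking ties by fair coins. Let $\mathcal G$ be generated by the $u_c^\pm$ and by the values of $u$ on $M\cup E$. The first assertion is then clear.

Exchanging $u_c$ and $u_{\sigma c}$ preserves the reference measure. Hence the conditional law of $(\varepsilon_c)_{c\in P}$ is proportional to (2.1), viewed as a function of the signs. We go through its terms.

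The linear term does not depend on the signs, because $x$ and $\sigma x$ have the same parity. Neither do $V(-u_o)$ and the arrows within $M\cup E$. An arrow between $M$ and $P$ comes together with its mirror image, and their total contribution is also independent of the signs.

Next consider an arrow $c\to c'$ within $P$, together with its mirror image. Their contribution to the last sum in (2.1) is
$$V(u_c^+-u_{c'}^+)+V(u_c^--u_{c'}^-)\quad\text{if }\varepsilon_c=\varepsilon_{c'},$$
$$V(u_c^+-u_{c'}^-)+V(u_c^--u_{c'}^+)\quad\text{if }\varepsilon_c\ne\varepsilon_{c'}.$$
The two arguments in the first line lie between those in the second, and the two pairs have the same sum. By convexity, the first expression is at most the second. In particular it is almost surely finite, and the difference is a coupling constant $J_{cc'}\in[0,\infty]$.

Only the arrows between $E$ and $P$ remain. Since $k+x$ never decreases along an arrow, each of them points from some $e\in E$ to some $c\in P$. It contributes $V(u_e-u_c^{\varepsilon_c})$. As $V$ is increasing, this is smallest when $\varepsilon_c=1$, so it gives a field $b_c\in[0,\infty]$.

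Thus $(\varepsilon_c)_{c\in P}$ is conditionally a ferromagnet. For $y\in\Lambda$ with $\sigma y\le n$, we have $(n,y)\in P$ and $\varepsilon_y=\varepsilon_{(n,y)}$. The other $\varepsilon_y$ are identically $1$, and we adjoin them as isolated spins with infinite field. ∎

*Proof of Theorem 6.* Translate space by $-x$. The mirror moves to $a-x\ge0$, and we keep the letters $a,\sigma,h$ for the translated objects. By (1.2), it suffices to show
$$\bigoplus_y\big(h(\sigma y)+W(n,y)\big)\prec\bigoplus_y\big(h(y)+W(n,y)\big). \tag{3.1}$$
Condition on $\mathcal G$. The right side of (3.1) equals
$$\Psi(\varepsilon)=\big(h(a)+W(n,a)\big)\oplus\bigoplus_{y\in\Lambda}\Big[\big(h(y)+W_y^{\varepsilon_y}\big)\oplus\big(h(\sigma y)+W_y^{-\varepsilon_y}\big)\Big],$$
where the first term is omitted if $(n,a)\notin\mathbb L$. The left side equals $\Psi(-\varepsilon)$.

For both versions of $\oplus$, each square bracket is largest when the larger value of $h$ is paired with the larger value of $W$. Since $h(y)\ge h(\sigma y)$, the function $\Psi$ is increasing. Proposition 8 and Lemma 4 give $\Psi(-\varepsilon)\prec\Psi(\varepsilon)$ conditionally on $\mathcal G$. Averaging proves (3.1). ∎

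**Corollary 9.** *Consider any of the three solvable models.*

1. *If $h$ is even and decreasing in $|y|$, then $H_h(n,x)$ is stochastically decreasing in $|x|$.*
2. *If $h=-\infty$ on $(b,\infty)$, then $H_h(n,x)$ is stochastically decreasing in $x$ for $x\ge b$.*

*Proof.* To compare $x<x'$, with $x\ge0$ in the first case and $x\ge b$ in the second, use the mirror $a=(x+x')/2$. In the first case, negative $x$ follow by symmetry. ∎

# Chapter 4. A rearrangement inequality

Theorem 6 requires the data to favour one side of the mirror. In this chapter we drop that requirement and instead compare the data with its rearrangement. We work only with the log-gamma polymer, since the argument uses linearity in $f$.

List the even integers as $y_1,y_2,y_3,\ldots=0,2,-2,4,-4,\ldots$. For a finitely supported $f:2\mathbb Z\to[0,\infty)$, let $f^*$ have the same values as $f$, arranged in decreasing order along this list.

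**Theorem 10.** *Consider the log-gamma polymer. Let $n$ be even, let $f,g:2\mathbb Z\to[0,\infty)$ be finitely supported, and let $\varphi:[0,\infty)\to[0,\infty)$ be increasing and convex. Then*
$$\sum_x g(x)\,\mathbf E\,\varphi\big(U_f(n,x)\big)\le\sum_x g^*(x)\,\mathbf E\,\varphi\big(U_{f^*}(n,x)\big).$$
*The value $+\infty$ is allowed. In particular, $\mathbf E\,\varphi(U_f(n,x))\le\mathbf E\,\varphi(U_{f^*}(n,0))$ for every even $x$.*

For $\theta>1$ and $\varphi(z)=z$, this is the discrete Riesz inequality for the simple random walk kernel. The theorem also covers every real power $z^p$ with $p\ge1$, and every function $(z-t)_+$. We need two lemmas.

**Lemma 11.** *Let $X$ and $Y$ be odd increasing functions of a ferromagnet. Let $\chi:\mathbb R\to\mathbb R$ be convex, and either increasing or even. Then $\mathbf E\,\chi(X-Y)\le\mathbf E\,\chi(X+Y)$.*

*Proof.* The variables take finitely many values, so after convolving with an even mollifier we may assume $\chi$ is smooth. Put $\psi(s,t)=\chi(s+t)-\chi(s-t)$. Then $\partial_s\partial_t\psi\ge0$. If $Y'$ is an independent copy of $Y$, Hoeffding's identity and Lemma 4 give
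$$\mathbf E\,\psi(X,Y)-\mathbf E\,\psi(X,Y')=\iint\partial_s\partial_t\psi(s,t)\operatorname{Cov}\big(\mathbf 1_{X>s},\mathbf 1_{Y>t}\big)\,ds\,dt\ge0 .$$

The function $\gamma(t)=\mathbf E\,\psi(X,t)$ is odd, and
$$\gamma'(t)=\mathbf E\big[\chi'(X+t)+\chi'(X-t)\big].$$
This is nonnegative if $\chi$ is increasing. If $\chi$ is even, the integrand is an odd increasing function of $X$. Its mean is then nonnegative because $-X\prec X$.

So $\gamma$ is odd and increasing in both cases. Since $-Y\prec Y$, we get $\mathbf E\,\psi(X,Y')=\mathbf E\,\gamma(Y)\ge0$. ∎

Choose a mirror and call one of its sides *preferred*. The *polarization* $f^\sigma$ is obtained by moving the larger of $f(y),f(\sigma y)$ to the preferred side, for each pair. Write $p_f(x)=\mathbf E\,\varphi(U_f(n,x))$.

**Lemma 12.** *If $x$ is on the preferred side or on the mirror, then*
$$\max\{p_f(x),p_f(\sigma x)\}\le p_{f^\sigma}(x),\qquad p_f(x)+p_f(\sigma x)\le p_{f^\sigma}(x)+p_{f^\sigma}(\sigma x).$$

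*Proof.* By symmetry, assume the left side is preferred. Translate as in the proof of Theorem 6, and condition on $\mathcal G$. Put $\delta_y=\frac12(e^{W_y^+}-e^{W_y^-})\ge0$ and
$$X=\sum_{y\in\Lambda}\big(f(y)-f(\sigma y)\big)_+\delta_y\varepsilon_y,\qquad Y=\sum_{y\in\Lambda}\big(f(\sigma y)-f(y)\big)_+\delta_y\varepsilon_y .$$
Use (1.2) to represent the four partition functions
$$U_f(n,x),\quad U_f(n,\sigma x),\quad U_{f^\sigma}(n,x),\quad U_{f^\sigma}(n,\sigma x).$$
They have the laws of
$$C+X-Y,\quad C-X+Y,\quad C+X+Y,\quad C-X-Y,$$
respectively. Here $C$ is the $\mathcal G$-measurable variable
$$C=f(a)e^{W(n,a)}+\tfrac12\sum_{y\in\Lambda}\big(f(y)+f(\sigma y)\big)\big(e^{W_y^+}+e^{W_y^-}\big),$$
with the first term omitted when $(n,a)\notin\mathbb L$.

Extend $\varphi$ by the constant $\varphi(0)$ to negative arguments. For the first assertion, apply Lemma 11 with $\chi(z)=\varphi(C+z)$, once as stated and once with $X$ and $Y$ interchanged. For the second, apply it with $\chi(z)=\varphi(C+z)+\varphi(C-z)$. Then average over $\mathcal G$. ∎

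*Proof of Theorem 10.* Let $I(f,g)=\sum_xg(x)p_f(x)$. For $x$ on the preferred side, the pair $\{x,\sigma x\}$ contributes
$$\min\{g(x),g(\sigma x)\}\big(p_f(x)+p_f(\sigma x)\big)+|g(x)-g(\sigma x)|\,p_f(x'),$$
where $x'$ is one of $x,\sigma x$. By Lemma 12, this is at most the contribution of the same pair to $I(f^\sigma,g^\sigma)$. The lemma also handles a point on the mirror. Hence
$$I(f,g)\le I(f^\sigma,g^\sigma).$$

For a mirror $a\ne0$, prefer the side containing $0$. For $a=0$, prefer the positive side. In every pair, the preferred point then comes first in the list $(y_j)$.

Any two distinct even integers are exchanged by some mirror. So, unless $(f,g)=(f^*,g^*)$, some polarization strictly decreases $\sum_j j\,(f+g)(y_j)$. The supports stay inside a fixed initial segment of the list, so only finitely many arrangements can occur. We therefore reach $(f^*,g^*)$ after finitely many steps, none of which decreases $I$. ∎

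# Chapter 5. Applications

We first return to the point source, which motivated these questions. We then take two scaling limits.

## 5.1 Antidiagonals and the endpoint

**Corollary 13.** *In all three solvable models, $G(m-1,n+1)\prec G(m,n)$ for $2\le m\le n$.*

*Proof.* Apply the first part of Corollary 9 to the point source. ∎

For last passage percolation this recovers the inequalities of [6] and [19]. For the log-gamma polymer it appears to be new. The next result says that many such inequalities can be realized in a single coupling.

**Corollary 14.** *Fix $n,a\ge0$ and one of the solvable models. Two copies of the weights can be coupled so that their point source solutions satisfy, almost surely,*
$$W(k,x)\le W'(k,2a-x)\qquad\text{for all }(k,x)\in\mathbb L\text{ with }k\ge n,\ x\ge a+k-n .$$

*Proof.* Proposition 8 and the relation $-\varepsilon\prec\varepsilon$ give
$$\big(W(n,x)\big)_{a\le x\le n}\prec\big(W(n,\sigma x)\big)_{a\le x\le n}.$$
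By Strassen's theorem [18], we can couple these two vectors in order. Extend the coupling to the weights up to time $n$ using their conditional laws.

After time $n$, use fresh weights with $\omega'_{(k,\sigma x)}=\omega_{(k,x)}$. Both predecessors of a site of the stated region with $k>n$ also lie in that region. The recursion is increasing, so the inequality propagates. ∎

Let $F_n=\bigoplus_yW(n,y)$ be the point-to-line free energy. In the log-gamma model, the polymer ends at $y$ with quenched probability $Q_n(y)=e^{W(n,y)-F_n}$. In last passage percolation, put $Q_n(y)=\mathbf 1\{W(n,y)=F_n\}$, the indicator that an optimal path ends at $y$.

**Theorem 15.** *Consider any of the three solvable models, and let $(n,y),(n,y')\in D_n$ with $|y|\le|y'|$. Conditionally on $F_n$, we have $W(n,y')\prec W(n,y)$. Consequently, for every Borel set $B$ with $\mathbf P(F_n\in B)>0$, the function*
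$$y\longmapsto\mathbf E\big[Q_n(y)\mid F_n\in B\big]$$
*is symmetric and decreasing in $|y|$.*

*Proof.* By symmetry, assume $0\le y<y'$, and take $a=(y+y')/2$. The variable $F_n$ does not change when the values at two mirror points are exchanged, so it is $\mathcal G$-measurable. Given $\mathcal G$,
$$W(n,y')=W_y^{-\varepsilon_y}\prec W_y^{\varepsilon_y}=W(n,y).$$
This proves the first assertion. The second follows because, for fixed $F_n$, the quantity $Q_n(y)$ is an increasing function of $W(n,y)$, the same for every $y$. ∎

The set $B$ may describe an arbitrarily rare deviation in either direction.

## 5.2 The KPZ equation

Let $\mathcal U_f$ be the mild solution of the stochastic heat equation
$$\partial_t\mathcal U=\tfrac12\partial_x^2\mathcal U+\mathcal U\xi,\qquad \mathcal U(0,\cdot)=f,$$
where $\xi$ is space-time white noise on $\mathbb R_+\times\mathbb R$. Its logarithm is the Cole–Hopf solution of the KPZ equation. For functions on $\mathbb R$, a star denotes the symmetric decreasing rearrangement.

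**Theorem 16.** *Let $t>0$.*

1. *Let $f\ge0$ be bounded and continuous, let $a\in\mathbb R$, and suppose $f(y)\ge f(2a-y)$ for $y\le a$. Then $\mathcal U_f(t,2a-x)\prec\mathcal U_f(t,x)$ for every $x\le a$.*
2. *Let $f,g\ge0$ be continuous and compactly supported, and let $\varphi:[0,\infty)\to[0,\infty)$ be increasing and convex. Then*
$$\int g(x)\,\mathbf E\,\varphi\big(\mathcal U_f(t,x)\big)\,dx\le\int g^*(x)\,\mathbf E\,\varphi\big(\mathcal U_{f^*}(t,x)\big)\,dx .$$

We use the intermediate disorder limit of Alberts, Khanin and Quastel [1], in the following form. For each $N$, let $\zeta_c>-1$, $c\in\mathbb L$, be i.i.d. with mean zero and variance $1/(2\sqrt N)$. Assume their standardized fourth moments are bounded for large $N$. Put $n=2\lfloor Nt/2\rfloor$, and for $f$ bounded and continuous put $f_N(y)=f(y/\sqrt N)$. For a simple random walk $S$ started at an even integer $x_N$, set
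$$Z_N(f_N,x_N)=\mathbf E_S\Big[f_N(S_n)\prod_{k=0}^n\big(1+\zeta_{(n-k,S_k)}\big)\Big].$$
If $x_N/\sqrt N\to x$, then
$$Z_N(f_N,x_N)\overset d\longrightarrow\mathcal U_f(t,x). \tag{5.1}$$
The polynomial chaos invariance principle of Caravenna, Sun and Zygouras [7] allows the law of $\zeta$ to depend on $N$. The function $f$ only multiplies each chaos kernel of the point-to-line model by a bounded, pointwise convergent factor.

*Proof of Theorem 16.* Take the log-gamma model with $\theta=2+2\sqrt N$, and put $\zeta_c=(\theta-1)e^{\omega_c}-1$. These variables have mean zero and variance $1/(\theta-2)=1/(2\sqrt N)$. Their standardized fourth moments tend to $3$. Moreover,
$$Z_N(f_N,x_N)=2^{-n}(\theta-1)^{n+1}U_{f_N}(n,x_N).$$

For the first part, translate so that $a=0$ and choose $x_N\le0$. Theorem 6 gives $Z_N(f_N,-x_N)\prec Z_N(f_N,x_N)$. Stochastic domination is preserved by the limit (5.1).

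For the second part, assume first that $\varphi$ is Lipschitz. Theorem 10, applied to a rescaling of $\varphi$, gives
$$\frac2{\sqrt N}\sum_{x\in2\mathbb Z}g_N(x)\,\mathbf E\,\varphi\big(Z_N(f_N,x)\big)\le\frac2{\sqrt N}\sum_{x\in2\mathbb Z}(g_N)^*(x)\,\mathbf E\,\varphi\big(Z_N((f_N)^*,x)\big). \tag{5.2}$$
The variables in (5.1) are nonnegative, and their means converge to the mean of the limit by the central limit theorem. They are therefore uniformly integrable. So the expectations of $\varphi$ converge, and they are bounded uniformly in $x$ and $N$.

The step function with values $f_N$ converges uniformly to $f$. Rearrangement is a contraction in the supremum norm, $f^*$ is uniformly continuous, and $|y_j|\in\{j-1,j\}$. It follows that
$$\|(f_N)^*-(f^*)_N\|_\infty\to0,$$
and likewise for $g$. All the supports lie within $O(\sqrt N)$ of the origin. By linearity and positivity,
$$\mathbf E\big|Z_N((f_N)^*,x)-Z_N((f^*)_N,x)\big|\le\|(f_N)^*-(f^*)_N\|_\infty .$$
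Dominated convergence now turns (5.2) into the required inequality.

A general $\varphi$ is an increasing limit of nonnegative increasing convex Lipschitz functions, so monotone convergence completes the proof. ∎

In particular, bounded continuous data which is symmetric and decreasing in $|x|$ produces a solution which is stochastically decreasing in $|x|$ at every time.

## 5.3 The KPZ fixed point

Let $\mathcal A$ be the Airy$_2$ process. For continuous $h:\mathbb R\to\mathbb R$, put
$$\mathfrak h(x)=\sup_y\big\{h(y)+\mathcal A(y-x)-(y-x)^2\big\}\in(-\infty,\infty].$$
If $h(y)\le C(1+|y|)$, this has the one-point law of the KPZ fixed point at time one, started from $h$ [12]. Other times follow by scaling.

**Theorem 17.** *If $h$ is continuous and $h(y)\ge h(2a-y)$ for $y\le a$, then $\mathfrak h(2a-x)\prec\mathfrak h(x)$ for every $x\le a$.*

*Proof.* Consider geometric last passage percolation. Johansson [10] proved that there are constants $c_1,c_2,c_3>0$ such that, along even $n$, the linearly interpolated process
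$$y\longmapsto\frac{W(n,c_1n^{2/3}y)-c_2n}{c_3n^{1/3}}$$
converges in law to $\mathcal A(y)-y^2$, uniformly on compact sets.

Translate so that $a=0$, and fix $T>0$. Put $h_n(y)=c_3n^{1/3}h\big(y/(c_1n^{2/3})\big)$ for even $y$ with $|y|\le Tc_1n^{2/3}$, and $h_n=-\infty$ elsewhere. This data satisfies the hypothesis of Theorem 6.

Choose even $x_n\le0$ with $x_n/(c_1n^{2/3})\to x$. Then $H_{h_n}(n,-x_n)\prec H_{h_n}(n,x_n)$. By (1.2) and Johansson's theorem, the claim holds with both suprema restricted to $|y|\le T$. Now let $T\uparrow\infty$. ∎

**Remark 18.** Proposition 5 uses the special form of the weights, and we make no claim for other weight distributions or for higher dimensions. For general initial data, our comparisons concern one-point laws. Theorem 15 concerns the free endpoint; we have not proved unimodality of the position of a point-to-point polymer at an intermediate time.
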